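# The Exact Error Exponent of Weighted Null-Space Fitting under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted null-space fitting (WNSF) reduces an ARX model of high order $n$ to a Box-Jenkins model by least squares, and has the same limiting distribution as the prediction error method (PEM). We determine how far into the tails this agreement extends. We consider stable systems of known orders with at least one plant pole, Gaussian noise, and a deterministic reference that excites all frequencies, in open or closed loop. With $N$ samples, $n\to\infty$ and $n^{4+\delta}/N\to0$. For any fixed number of weighted steps, the probability that WNSF makes an error above a small fixed level is
$$\exp\{-(1+o(1))N\log^2 n/(8n)\},$$
whereas for PEM it is exponentially small in $N$. For shrinking levels that dominate $N^{-1/2}$ and the ARX truncation error, the three-step method has the exponent of PEM exactly up to $\frac38\log n/\sqrt n$, measured in the information norm. Neither constant depends on the system. The loss is caused by a narrow notch in the empirical noise spectrum. When the truncation error is negligible, choosing among dyadic ARX orders by the prediction error cost restores the exponent of PEM at all shrinking levels above $N^{-1/2}$.

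## I. Introduction

Identification methods that avoid non-convex optimization are usually judged by how closely they reproduce the prediction error method (PEM) [2]. Many of them first fit a model of high order and then reduce it. The idea goes back to Durbin [3] and was developed for dynamical systems in [4], [5].

Weighted null-space fitting (WNSF) carries out the reduction with one ordinary and one weighted least-squares step. Galrinho, Rojas and Hjalmarsson [1] showed that it is consistent and has the limiting distribution of PEM, in open and closed loop. Later work treats non-parametric noise models [6] and state-space models [7]. Mu [8] proves the same limiting distribution for a competing method.

A limiting distribution describes errors of size $N^{-1/2}$. Guarantees at high confidence depend on the probability of larger errors, which is the basis of Bahadur's comparison of estimators [9]. To our knowledge, this probability has not been studied for WNSF.

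The closest results concern the first step alone. Deviation bounds for autoregressions are given in [10], and the smallest eigenvalue of the regressor covariance is bounded in [11], [12]. The argument in [12] yields an exponent of order $N/n$ at a fixed eigenvalue level. For independent regressors, the lower tail of this eigenvalue is studied in [13], and [14] shows that one small eigenvalue can govern the large deviations of an unregularized regression. Here we need the sharp exponent at polynomially small levels for lagged regressors, and we need to follow its effect through the model reduction.

In this paper, we obtain the exact error exponent of WNSF. The setting is essentially that of [1], with Gaussian noise, a deterministic reference and at least one plant pole. The contributions are as follows.

1. For a fixed number of weighted steps, we prove matching upper and lower bounds on the logarithm of the error probability. They hold at every level that dominates $N^{-1/2}$ and the truncation error and is below a small constant. In particular, WNSF has zero Bahadur efficiency at small fixed levels.
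2. We construct systems that converge to the true one in $H_2$ norm, on whose data PEM converges to the true parameters and WNSF does not.
3. We show that selecting the ARX order by the PEM cost, proposed in [1] as a practical device, removes the loss at shrinking levels when the candidate orders form a dyadic grid and the largest has negligible truncation error.

The proofs use two classical ideas. Reflection coefficients control the conditioning of Toeplitz matrices [15], [16], and the Dolph-Chebyshev window [17] concentrates a polynomial in a narrow band.

Section II gives the assumptions and Section III recalls the method. Section IV states the main results, and Section V presents the example. The proofs are in the appendices.

## II. Preliminaries

### A. Notation

- Filters are power series in the delay $z=q^{-1}$. A rational filter is stable if it has no poles in $|z|\le1$.
- $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the usual vector norms and the induced matrix norms. For a filter, they apply to its coefficients.
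- $\int$ without limits is the average over $z=e^{i\omega}$, $|\omega|\le\pi$.
- $\|v\|_N^2=N^{-1}\sum_{t=n+1}^Nv_t^2$ for a signal $v$, and $f_N=\sqrt{\log N/N}$.
- $c$ and $C$ are positive deterministic constants, independent of $N$, that may change between expressions.
- Limits are taken as $N\to\infty$, inequalities are asserted for large $N$, and $a\sim b$ means $a/b\to1$.

### B. Assumptions

**Assumption 1 (System).** All signals vanish for $t\le0$, and
$$y_t=G_ou_t+H_oe_t,\qquad G_o=L_o/F_o,\quad H_o=C_o/D_o.$$
The polynomials $F_o,C_o,D_o$ have constant term one and no zeros in $|z|\le1$, and $L_o(0)=0$. Both fractions are reduced. The degrees $m_f,m_l\ge1$ and $m_c,m_d\ge0$ are known.

The vector $\theta=(f,l,c,d)$ collects the non-constant coefficients of the model polynomials $F_\theta,L_\theta,C_\theta,D_\theta$. Its true value is $\theta_o$.

**Assumption 2 (Noise).** The $e_t$, $t\ge1$, are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$.

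**Assumption 3 (Input).** The input is $u_t=-Ky_t+r_t$. The controller $K$ is causal, rational and bounded on the unit circle, and $S=1/(1+KG_o)$ and $KS$ are stable. The reference is deterministic and bounded, and
$$\sup_{0\le j<N}\Big|\frac1N\sum_{t=j+1}^Nr_tr_{t-j}-R_r(j)\Big|\le Cf_N,$$
where $R_r$ is absolutely summable and has a strictly positive spectrum $\Phi_r$.

The case $K=0$ is open loop.

**Assumption 4 (ARX order).** $n=n(N)\to\infty$, and $n^{4+\delta}/N\to0$ for some $\delta>0$.

### C. The Prediction Error Method

Let $A_\theta=D_\theta/C_\theta$ and $B_\theta=A_\theta L_\theta/F_\theta$. Fix a compact set $\Theta$ with $\theta_o$ in its interior, on which $F_\theta$ and $C_\theta$ have no zeros in $|z|\le1$. The PEM estimate minimizes
$$J(\theta)=\frac1N\sum_{t=1}^N(A_\theta y_t-B_\theta u_t)^2$$
over $\Theta$. Let $\psi_t=-\nabla_\theta(A_\theta y_t-B_\theta u_t)$ at $\theta_o$, and $M=\lim N^{-1}\sum_t\mathbb E\psi_t\psi_t^\top$. We measure errors in the information norm
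$$|h|_M=(h^\top Mh)^{1/2}/\sigma .$$

### D. High-Order ARX Modeling

Let $\eta_o\in\mathbb R^{2n}$ contain the coefficients of $z,\dots,z^n$ in $A_o$ and $B_o$. The sum of the absolute values of all later coefficients is denoted by $d(n)$. It decays exponentially in $n$. With $\varphi_t=[-y_{t-1}\cdots-y_{t-n}\;\;u_{t-1}\cdots u_{t-n}]^\top$, the ARX estimate is
$$\hat\eta=R^{-1}\frac1N\sum_{t=n+1}^N\varphi_ty_t,\qquad R=\frac1N\sum_{t=n+1}^N\varphi_t\varphi_t^\top. \tag{1}$$
We write $\bar R$ for the limit of $\mathbb ER$ at fixed $n$.

## III. Weighted Null-Space Fitting Method

A vector $\eta\in\mathbb R^{2n}$ defines polynomials $A$ and $B$ with constant terms one and zero. The coefficients of $z,\dots,z^n$ in
$$(C_\theta A-D_\theta,\;F_\theta B-L_\theta A)$$
form a vector $\eta-Q(\eta)\theta$, which defines the matrix $Q(\eta)$. Let $T(\theta)$ be the block lower-triangular Toeplitz matrix of the map $(v_a,v_b)\mapsto(C_\theta v_a,F_\theta v_b-L_\theta v_a)$, restricted to the same coefficients.

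After computing (1), WNSF sets
$$\hat\theta^{(0)}=\arg\min_\theta\|\hat\eta-Q(\hat\eta)\theta\|^2,$$
$$\hat\theta^{(j+1)}=\arg\min_\theta\big\|R^{1/2}T(\hat\theta^{(j)})^{-1}\big(\hat\eta-Q(\hat\eta)\theta\big)\big\|^2.$$
The three-step estimate of [1] is $\hat\theta^{(1)}$, and $\hat\theta^{(k)}$ uses $k$ weighted steps. An estimate that is not well defined counts as an error at every level.

## IV. Asymptotic Properties

For an estimate $\hat\theta$, define the error exponent
$$\mathcal E(\hat\theta,\epsilon)=-\log\mathbb P\big(|\hat\theta-\theta_o|_M>\epsilon\big).$$
The limiting normal distribution suggests $\mathcal E\sim N\epsilon^2/2$. Our main result gives the actual value.

**Theorem 1.** *Let Assumptions 1–4 hold and fix $k\ge1$. There is $\epsilon_k\in(0,1)$ with the following property. If $\epsilon=\epsilon(N)\le\epsilon_k$, $\sqrt N\epsilon\to\infty$ and $d(n)=o(\epsilon)$, then*
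$$\mathcal E(\hat\theta^{(k)},\epsilon)\sim\frac N2\min\{\epsilon,\tau\}^2,\qquad \tau=\frac{\log\big(n\,\bar\epsilon^{\,1/(k+1)}\big)}{2\sqrt n}, \tag{2}$$
*where $\bar\epsilon=\max\{\epsilon,n^{-1/2}\}$.*

*Proof.* See Appendices C and D. ∎

The condition $d(n)=o(\epsilon)$ is automatic for fixed $\epsilon$. It is also automatic when $\sqrt Nd(n)\to0$, which is used in the efficiency proof of [1].

**Corollary 1.** *Under the conditions of Theorem 1:*

*(i) For fixed $\epsilon$, $\mathcal E(\hat\theta^{(k)},\epsilon)\sim N\log^2n/(8n)$.*

*(ii) $\mathcal E(\hat\theta^{(k)},\epsilon)\sim N\epsilon^2/2$ if and only if*
$$\limsup\frac{\epsilon\sqrt n}{\log n}\le\frac{2k+1}{4k+4}.$$

*Proof.* Part (i) is immediate. The equivalence in (ii) holds exactly when $\limsup\epsilon/\tau\le1$. Both this condition and the displayed one imply $\epsilon=O(\log n/\sqrt n)$, and then $\tau\sim\frac{2k+1}{4k+4}\log n/\sqrt n$. ∎

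Additional weighted steps thus move the threshold constant from $3/8$ towards $1/2$. They do not change the exponent at sufficiently small fixed levels.

The loss can be avoided without non-convex optimization. Compute $\hat\theta^{(k)}$ for each of the orders $\lceil n/2^j\rceil$, $j=0,\dots,\lceil\log_2n\rceil$. Among the estimates that exist and lie in $\Theta$, let $\hat\theta^{\rm sel}$ have the smallest cost $J$. This is the selection rule of [1, Sec. V-B], applied to a dyadic grid.

**Theorem 2.** *Let Assumptions 1–3 hold. If $\epsilon\to0$ and $\sqrt N\epsilon\to\infty$, then $\mathcal E(\hat\theta^{\rm PEM},\epsilon)\sim N\epsilon^2/2$. For each fixed $\epsilon>0$, $\liminf\mathcal E(\hat\theta^{\rm PEM},\epsilon)/N>0$. If also Assumption 4 holds and $\sqrt Nd(n)\to0$, both statements hold for $\hat\theta^{\rm sel}$, for any fixed $k\ge1$.*

*Proof.* See Appendix E. ∎

Theorem 1 concerns the algorithm as defined in [1, Sec. III]. The analysis in [1] uses a regularized first step, where $R$ in (1) is replaced by $R+\lambda_0I$ whenever $\lambda_{\min}(R)\le\lambda_0$. This makes small fixed errors still more likely.

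**Proposition 1.** *Let Assumptions 1–4 hold and fix $k\ge1$. There is $c>0$ such that, for each sufficiently small fixed $\lambda_0>0$, the regularized method satisfies $\mathcal E(\hat\theta^{(k)},c\lambda_0)=O(N/n)$.*

*Proof.* See Appendix F. ∎

## V. An Unfavorable Example

The lower bound on the error probability comes from data generated by
$$\tilde G=G_o+\beta H_oW,\qquad\tilde H=H_o/X. \tag{3}$$
Here $\beta$ is a small constant, $W$ is a long moving average, and $X$ is a polynomial of degree less than $n$ with a high, narrow peak at frequency zero. The noise spectrum has a notch, and the plant is changed by a fixed amount inside it.

**Theorem 3.** *Let Assumptions 1–4 hold and fix $k\ge1$. There are $\epsilon>0$ and a sequence of systems (3), with $\tilde G$, $\tilde H$, $1/\tilde H$ and the closed loop stable, such that*
$$\|\tilde G-G_o\|+\|\tilde H-H_o\|=O(\log n/\sqrt n).$$
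*On data from these systems, $\hat\theta^{\rm PEM}\to\theta_o$ in probability, whereas $\min_{1\le j\le k}|\hat\theta^{(j)}-\theta_o|_M>\epsilon$ with probability tending to one.*

*Proof.* See Appendix D. ∎

Informally, the notch changes the data very little, but the ARX polynomials acquire the factor $X$, and $E=\|X-1\|^2$ can be of order one. The unweighted step is then biased by an amount of order $E$. Each weighted step retains a fraction of order $E$ of the previous error, so the final error is of order $E^{k+1}$. The true system produces such data with probability about $\exp\{-N\log^2(nE)/(8n)\}$. Setting $E^{k+1}=\epsilon$ gives the second term in (2).

## VI. Conclusion

Under Assumptions 1–4 and with negligible truncation error, three-step WNSF shares the error exponent of PEM up to the level $\frac38\log n/\sqrt n$ and no further. Selection among dyadic ARX orders extends the agreement to all shrinking levels.

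The results are asymptotic, and the number of weighted steps is fixed. Since $\epsilon_k$ depends on $k$, they do not determine the exponent when the weighted step is iterated to convergence. That question remains open.

## Appendix A: Auxiliary Results

Scaling all signals, we take $\sigma=1$. Write $Q_o=Q(\eta_o)$, $T_o=T(\theta_o)$ and $\Psi=T_o^{-1}Q_o$. We use the following facts.

**Limiting matrices.** By [1, Lemmas 1 and 2],
$$M_{0,n}:=Q_o^\top Q_o\to M_0\succ0,\qquad M_n:=\Psi^\top\bar R\Psi\to M\succ0.$$
The matrix $M_0$ is block diagonal with respect to $(f,l)$ and $(c,d)$. By stability, the columns of $Q_o$ are bounded in $\ell_1$. Near $\theta_o$, the matrices $T(\theta)^{\pm1}$ are bounded and Lipschitz in all three matrix norms, uniformly in $n$.

**Baxter's bound.** If a vector spectrum is positive definite and has absolutely summable covariances, its finite block Toeplitz matrices and their inverses are uniformly bounded in all three norms [18, Sec. 6.6]. This applies to $\bar R$, since the map $(r,e)\mapsto(y,u)$ has determinant $-SH_o\ne0$ on the circle.

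**Quasi-stationarity.** Let $[Y]=\sum_j(1+j/n)|Y_j|$, a submultiplicative norm on filters. By Assumption 3, $N^{-1}\sum_{t>n}r_{t-i}r_{t-j}$ is within $C(f_N+(n+i+j)/N)$ of $R_r(i-j)$. Hence
$$\Big|\frac1N\sum_{t=n+1}^N(Yr)_t(Zr)_t-\int Y\bar Z\,\Phi_r\Big|\le C[Y][Z]f_N. \tag{4}$$
The same bound holds in expectation with $e$ in place of $r$ and $1$ in place of $\Phi_r$. Assumption 4 gives $n^2f_N\to0$.

**Gaussian inequalities** [19]. Concentration of Lipschitz functions gives
$$\mathbb P(\|Ye\|_N\ge\|Y\|+t)\le\exp\Big\{-\frac{Nt^2}{2\max_{|z|=1}|Y|^2}\Big\}. \tag{5}$$
Let $\mathcal Z$ be the centered version of $e^\top\mathcal Ae+g^\top e$, where $e=(e_1,\dots,e_N)$. Then $\operatorname{Var}\mathcal Z\le2\|\mathcal A\|_F^2+\|g\|^2$. Diagonalization and Chernoff's bound give
$$\log\mathbb Ee^{t\mathcal Z}=\tfrac12t^2\operatorname{Var}\mathcal Z\,\big(1+O(|t|\|\mathcal A\|)\big)\quad\text{for }|t|\|\mathcal A\|\le\tfrac14, \tag{6}$$
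$$\mathbb P\big(|\mathcal Z|>C\sqrt{t\operatorname{Var}\mathcal Z}+Ct\|\mathcal A\|\big)\le2e^{-t}\quad\text{for }t>0. \tag{7}$$

**Self-normalized bound** [20, Thm. 1]. Let $\xi^e=N^{-1}\sum_{t>n}\varphi_te_t$. With probability at least $1-e^{-t}$,
$$N\xi^{e\top}(R+I/n)^{-1}\xi^e\le\log\det(I+nR)+2t. \tag{8}$$

Define $\xi=N^{-1}\sum_{t>n}\varphi_t(y_t-\varphi_t^\top\eta_o)$, so that $R(\hat\eta-\eta_o)=\xi$. Let $\rho$ be the largest Euclidean norm of a row of $R-\bar R$. For a unit vector $v$, we write
$$\varphi_t^\top v=Y_ve_t+Z_vr_t,\qquad\|Y_v\|+\|Z_v\|\le C,\quad[Y_v]+[Z_v]\le C\sqrt n.$$

**Lemma 1.** *If $\max\{\sqrt nf_N,d(n)\}\le s\le n^{-1/2}\log^2n$, then with probability at least $1-e^{-Ns^2}$,*
$$\rho+\|\xi\|\le Cs\log^2n,\qquad\|R\|\le C\log^4n,$$
$$\xi^\top(R+I/n)^{-1}\xi\le Cs^2,\qquad\|\Psi^\top(\xi-\xi^e)\|\le Cd(n).$$

*Proof.* Let $\chi_t=Ye_t+Zr_t$ be either $e_t$ or an entry of $\varphi_t$, so that $[Y]+[Z]\le C$. Identify filters with $N\times N$ Toeplitz matrices, and let $\Pi$ be the projection onto $t>n$.

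The sum $\sum_{t>n}\chi_t\varphi_t^\top v$ is quadratic in $e$, with
$$\mathcal A=Y^\top\Pi Y_v,\qquad g=Y^\top\Pi Z_vr+Y_v^\top\Pi Zr.$$
We have $\|\mathcal A\|\le C\sqrt n$ and $\|\mathcal A\|_F^2\le CN$. The first term of $g$ has norm $O(\sqrt N)$ by (4). For the second, expand its squared norm in the lagged products of $\Pi Zr$ and apply (4) to each lag. This gives
$$\|Y_v^\top\Pi Zr\|^2\le N\Big(\int|Y_vZ|^2\Phi_r+C[Y_v]^2f_N\Big)\le CN.$$

The mean of the sum, divided by $N$, is within $C\sqrt nf_N$ of its stationary value. Apply (7) with $t=2Ns^2\ge2n\log N$. Take a union bound over $\chi$ and over a $\frac12$-net of at most $5^{2n}$ vectors $v$. We obtain
$$\rho+\|\xi^e\|\le C(s+\sqrt ns^2).$$
The bound on $R$ follows from $\|R-\bar R\|\le\sqrt{2n}\rho$. Then (8), with the same $t$, gives $\xi^{e\top}(R+I/n)^{-1}\xi^e\le Cs^2$.

Finally, $\sum e_t^2\le CN$ except with probability $e^{-2N}$. On this event, the truncation residual has $\|\cdot\|_N$-norm at most $Cd(n)$. Thus $|v^\top(\xi-\xi^e)|\le Cd(n)\|R^{1/2}v\|$ for all $v$. Together with $\Psi^\top R\Psi=M_n+O(\rho)$, this gives the remaining claims. ∎

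Call a sequence of events *$\epsilon$-negligible* if $-\log\mathbb P/(N\epsilon^2)\to\infty$. Put $\zeta=N^{-1}\sum_{t=1}^N\psi_te_t$ and $h_*=M^{-1}\zeta$.

**Lemma 2.** *If $\epsilon\to0$ and $\sqrt N\epsilon\to\infty$, then $-\log\mathbb P(|h_*|_M>\epsilon)\sim N\epsilon^2/2$. Outside an $\epsilon$-negligible event, $\Psi^\top\xi^e=\zeta+o(\epsilon)$.*

*Proof.* For fixed $v$, the variable $Nv^\top\zeta$ is centered and quadratic in $e$, with $\|\mathcal A\|\le C$ and variance $N(v^\top Mv+o(1))$. By (6),
$$(N\epsilon^2)^{-1}\log\mathbb E\exp(N\epsilon v^\top\zeta)\to v^\top Mv/2.$$
The Gärtner-Ellis theorem [21, Thm. 2.3.6], applied to $\zeta/\epsilon$, gives the first claim.

The matrix $\Psi$ is the derivative of the first $n$ coefficients of $(A_\theta,B_\theta)$ at $\theta_o$. Hence $\Psi^\top\varphi_t$ is $\psi_t$ truncated to $n$ lags. Each entry of $N(\Psi^\top\xi^e-\zeta)$ is therefore centered and quadratic, with $\|\mathcal A\|\le C$ and variance $o(N)$. Apply (7) with $t/(N\epsilon^2)\to\infty$ slowly enough. ∎

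The next lemma is deterministic and is used for both bounds. Let the model reduction be applied to an arbitrary vector $\hat\eta=\eta_o+\Delta$, and write $h_j=\hat\theta^{(j)}-\theta_o$. Let $U$ have columns $(\partial T/\partial\theta_i)\Delta$, and let $V=T_o^{-1}U$. Put
$$x=\|\Delta\|,\qquad\ell=1+\|R\|,\qquad\mu=\rho+\|R\Delta\|,\qquad\kappa=\ell x+\mu.$$

**Lemma 3.** *Fix $k\ge1$. If $n$ is large and $\kappa$ is below a constant, the iterates up to $k$ exist and*
$$h_k=M_n^{-1}\Psi^\top R\Delta-(M_n^{-1}V^\top RV)^kM_{0,n}^{-1}U^\top T_o\Delta+O\big(\kappa\mu+\kappa\ell^kx^{2k+2}\big). \tag{9}$$

*Proof.* Since $\bar R\Delta=R\Delta-(R-\bar R)\Delta$, Baxter's bound gives $\|\Delta\|_\infty\le C\mu$. The definitions give the exact identity
$$\hat\eta-Q(\hat\eta)(\theta_o+h)=T_o\Delta-(Q_o-U)h.$$
We have $\|U\|\le Cx$ and $\|Q_o^\top T_o\Delta\|\le C\|\Delta\|_\infty$. The unweighted step therefore gives
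$$h_0=-M_{0,n}^{-1}U^\top T_o\Delta+O(\mu+x^3). \tag{10}$$

Suppose that $h_j=O(\mu+\ell^jx^{2j+2})$, which is $O(\kappa)$. Let $\hat T=T(\hat\theta^{(j)})$, $\hat\Psi=\hat T^{-1}Q_o$ and $\hat V=\hat T^{-1}U$. Since $T_o\Delta=\hat T\Delta-Uh_j$, the normal equations are
$$(\hat\Psi-\hat V)^\top R(\hat\Psi-\hat V)h_{j+1}=(\hat\Psi-\hat V)^\top R(\Delta-\hat Vh_j).$$

The columns of $\hat\Psi$ are bounded in $\ell_1$. Those of $\hat V$ are $O(\mu)$ in $\ell_\infty$ and $O(x)$ in $\ell_2$. Splitting $R=\bar R+(R-\bar R)$, we get
$$\hat\Psi^\top R\hat\Psi=M_n+O(\kappa),\qquad\hat\Psi^\top R\hat V=O(\mu).$$
Because $\hat T^{-1}-T_o^{-1}=O(\kappa)$, we also have
$$\hat V^\top R\hat V=V^\top RV+O(\kappa\ell x^2),\qquad(\hat\Psi-\hat V)^\top R\Delta=\Psi^\top R\Delta+O(\kappa\mu).$$
Moreover, $V^\top RV=O(\ell x^2)$. The normal matrix is thus $M_n+O(\kappa)$, and
$$h_{j+1}=M_n^{-1}\big(\Psi^\top R\Delta+V^\top RVh_j\big)+O\big(\kappa\mu+\kappa\ell x^2\|h_j\|\big).$$
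This continues the induction. Substituting repeatedly, starting from (10), gives (9). ∎

## Appendix B: The Smallest Eigenvalue

**Lemma 4.** *Let $p\ge0$ be an even trigonometric polynomial of degree at most $n$, and let $\mathcal I=\int\log(1+p)$. Then $1+p=e^{\mathcal I}|X|^2$ for a real polynomial $X$ of degree at most $n$, with $X(0)=1$ and no zeros in $|z|\le1$. Moreover,*
$$\|1/X-1\|^2\le e^{\mathcal I}-1,\qquad\int p\le\mathcal I\exp\big(\mathcal I+2\sqrt{n\mathcal I}\big).$$

*Proof.* The factorization is the Fejér-Riesz theorem. It implies $|X|^{-2}\le e^{\mathcal I}$ on the circle, which gives the first bound.

By the Szegő recursion [15, Ch. 1], $X=X_n$, where $X_0=1$ and
$$X_j(z)=X_{j-1}(z)+\alpha_jz^jX_{j-1}(1/z),\qquad|\alpha_j|<1,\qquad\int|X|^{-2}=\prod_{j=1}^n(1-\alpha_j^2)^{-1}.$$
Hence $\sum\alpha_j^2\le\mathcal I$, and $|X|\le\prod(1+|\alpha_j|)\le e^{\sqrt{n\mathcal I}}$ on the circle. The second bound follows by integrating $p\le(1+p)\log(1+p)$. ∎

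**Lemma 5.** *Uniformly for $n^{-2}\le\lambda\le n^{-1/2}$,*
$$\mathbb P(\lambda_{\min}(R)\le\lambda)\le\exp\Big\{-(1-o(1))\frac{N\log^2\lambda}{8n}\Big\}.$$

*Proof.* By Lemma 1, $\|R\|\le n$ except with probability $\exp(-N\log^4n/n)$. Take an $n^{-3/2}$-net of the unit sphere whose cardinality has logarithm $O(n\log n)=o(N/n)$. If $\|R\|\le n$ and $\lambda_{\min}(R)\le\lambda$, some $v$ in the net satisfies
$$\|Y_ve+Z_vr\|_N\le2\sqrt\lambda. \tag{11}$$
It suffices to bound the probability of (11) for each fixed $v$.

Write $Y_v=P_v/P_o$, where $P_o$ is a common stable denominator of $SH_o$ and $KSH_o$. Choose $n'=n+O(1)$ with $\deg P_v\le n'$ and $\deg P_o\le n'-n$. The norms $\|P_v\|$ and $\|Y_v\|$ are comparable.

*Case 1: $\|Y_v\|\le\log^{-2}n$.* We have $\|Y_v\|^2+\int|Z_v|^2\Phi_r=v^\top\bar Rv\ge c$. By (4), $\|Z_vr\|_N\ge c$, so (11) requires $\|Y_ve\|_N\ge c$. Since $\max|Y_v|\le C\sqrt n\log^{-2}n$, (5) bounds this probability by $\exp(-cN\log^4n/n)$.

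*Case 2: $\|Y_v\|>\log^{-2}n$.* Filter the signal in (11) by $P_o$ and retain the times $n'<t\le N$. The result is a Gaussian vector whose covariance $\Sigma$ is Toeplitz with symbol $|P_v|^2$. On (11), its squared norm is at most $C\lambda N$.

For a Gaussian vector with any mean, $\mathbb E\exp(-a\|\cdot\|^2/2)\le\det(I+a\Sigma)^{-1/2}$. Take $a=1/(n\lambda)$, $p=a|P_v|^2$ and $\mathcal I=\int\log(1+p)$. The determinant is a product of $N-n'$ finite-past prediction variances for the spectrum $1+p$. Each is at least $e^{\mathcal I}$, by the Szegő-Kolmogorov formula. Thus (11) has probability at most
$$\exp\{CN/n-(N-n')\mathcal I/2\}.$$

With $t=\sqrt{n'\mathcal I}$, Lemma 4 gives
$$t^2e^{2t+t^2/n'}\ge n'\int p\ge\frac c{\lambda\log^4n}.$$
Either $t>\log n\ge\frac12\log(1/\lambda)$, or this inequality implies $2t\ge\log(1/\lambda)-O(\log\log n)$. In both cases, $\mathcal I\ge(1-o(1))\log^2\lambda/(4n)$. ∎

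## Appendix C: Upper Bound on the Error Probability

This appendix requires only $\epsilon\le1$, $\sqrt N\epsilon\to\infty$ and $d(n)=o(\epsilon)$. Fix $\gamma\in(0,1/4]$, and put
$$\underline\epsilon=\min\{\epsilon,\tau\},\qquad s=\max\{\underline\epsilon\log n,\sqrt nf_N\},\qquad\lambda=n^{-1+\gamma}\bar\epsilon^{\,-1/(k+1)}.$$
Then $s$ is admissible in Lemma 1, and the exceptional event there is $\underline\epsilon$-negligible. Also, $n^{-1}\le\lambda\le n^{-1/2}$ and $\log(1/\lambda)\ge2\sqrt n\tau(1-2\gamma)$. By Lemma 5,
$$\mathbb P(\lambda_{\min}(R)\le\lambda)\le\exp\{-(1-2\gamma)^2(1-o(1))N\tau^2/2\}. \tag{12}$$

We work outside these two events. Let $\Lambda$ denote any quantity bounded by a fixed power of $\log n$. We have $ns^2\le\Lambda$. We also have $\sqrt ns^2\le\Lambda\epsilon$, because $\sqrt n\underline\epsilon\le\log n$ and $n^{3/2}f_N^2\le N^{-1/2}$. Lemma 1 gives $\ell\le\Lambda$, $\mu\le\Lambda s$ and
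$$x^2\le\lambda^{-1}\xi^\top R^{-1}\xi\le Cn^{-\gamma}ns^2\,\bar\epsilon^{\,1/(k+1)}.$$
It follows that $\kappa\le\Lambda n^{-\gamma/2}\sqrt ns\to0$, and
$$\kappa\mu\le\Lambda n^{-\gamma/2}\sqrt ns^2=o(\epsilon),$$
$$\ell^kx^{2k+2}\le\Lambda n^{-\gamma}ns^2\bar\epsilon\le\Lambda n^{-\gamma}(\epsilon+\sqrt ns^2)=o(\epsilon).$$

The second term and the remainder in (9) are therefore $o(\epsilon)$. By Lemmas 1 and 2,
$$h_k=h_*+o(\epsilon+\|h_*\|) \tag{13}$$
outside the event in (12) and an $\underline\epsilon$-negligible event.

When (13) holds, $|h_k|_M>\epsilon$ implies $|h_*|_M>(1-\gamma)\underline\epsilon$. Applying Lemma 2 and letting $\gamma\downarrow0$, we obtain
$$\mathcal E(\hat\theta^{(k)},\epsilon)\ge(1-o(1))N\underline\epsilon^2/2. \tag{14}$$

## Appendix D: Lower Bound on the Error Probability

Let $E=E(N)\in[n^{-1/2},1]$, and put
$$\nu=\lceil n/\log^{3/2}n\rceil,\qquad W=\frac{z+\dots+z^\nu}\nu,\qquad\mathcal K=\frac{N\log^2(nE)}{8n}.$$
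Note that $\|W\|^2=1/\nu=o(\mathcal K/N)$ and $\mathcal K/N=o(E)$.

**Lemma 6.** *There are a real polynomial $X$ and a band $\mathcal B=\{|\omega|\le2\alpha\}$, with $\alpha=O(\log n/n)$, such that:*

*(i) $\deg X\le n-2\nu$, $X(0)=1$, and $1/X$ is stable and bounded by $2$ on the circle;*

*(ii) $\|1/X-1\|^2\le(2+o(1))\mathcal K/N$;*

*(iii) $\|X-1\|^2\sim E$, and the part of $\int|X-1|^2$ outside $\mathcal B$ is $o(E)$.*

*Proof.* Let $\mathrm{Ch}$ be the Chebyshev polynomial of degree $n_1=n-3\nu$, and define
$$p(\omega)=|W|^2\,\mathrm{Ch}\Big(\frac{\cos(\omega/2)}{\cos\alpha}\Big)^2.$$
This is an even trigonometric polynomial of degree at most $n-2\nu$. Outside $\mathcal B$, $p\le|W|^2\le1$. If $\alpha=O(\log n/n)$, then $W\to1$ uniformly on $\mathcal B$. On the band,
$$p=|W|^2\cosh^2(n_1t),\qquad t=(1+O(\alpha^2))\sqrt{\alpha^2-\omega^2/4},$$
since $\sinh^2t=\sin(\alpha+\omega/2)\sin(\alpha-\omega/2)/\cos^2\alpha$.

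At $\alpha=0$, $\int p\le1/\nu<E$. For $1\le n_1\alpha\le\log n$, integration over $|\omega|\le1/n_1$ gives $\int p\ge ce^{2n_1\alpha}/n$. By continuity, we can choose $\alpha$ with
$$\int p=E,\qquad n_1\alpha\le\tfrac12\log(nE)+C.$$
Since $\int_{-2\alpha}^{2\alpha}\sqrt{\alpha^2-\omega^2/4}\,d\omega=\pi\alpha^2$,
$$\mathcal I=\int\log(1+p)\le\frac1\nu+O(\alpha)+(1+o(1))n_1\alpha^2\le(2+o(1))\frac{\mathcal K}N.$$

Take $X$ from Lemma 4. This gives (i) and (ii), and $\|X-1\|^2=e^{-\mathcal I}(1+E)-1\sim E$. Outside $\mathcal B$, $|X|^2\le2$, so $|X-1|^2\le2|1-1/X|^2$. This proves (iii). ∎

By (iii), if a sequence of filters $Y$ is bounded on the circle and tends to a constant $Y_*$ uniformly on $\mathcal B$, then
$$\|(Y-Y_*)(X-1)\|=o(\sqrt E). \tag{15}$$

Fix a small $\beta\ne0$. Let $\tilde{\mathbb P}$ be the law of the data when $y=\tilde Gu+\tilde Hw$, with $\tilde G,\tilde H$ from (3), standard Gaussian white noise $w$, and the same controller and reference. The new sensitivity function is
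$$\tilde S=S/(1+\beta WKSH_o).$$
Since $[W]\le2$, a Neumann series gives $[\tilde S]+[K\tilde S]\le C$ for small $|\beta|$. The data are
$$y=\tilde S\tilde Gr+\tilde SH_oX^{-1}w,\qquad u=\tilde Sr-K\tilde SH_oX^{-1}w. \tag{16}$$
In this appendix, $o_p$ and $O_p$ refer to $\tilde{\mathbb P}$.

**Lemma 7.** *For every sequence of events $\Omega$,*
$$\mathbb P(\Omega)\ge e^{-(1+o(1))\mathcal K}\big(\tilde{\mathbb P}(\Omega)-o(1)\big). \tag{17}$$

*Proof.* Under $\tilde{\mathbb P}$, the signal $e=A_oy-B_ou$ equals $w+\upsilon$, where $\upsilon=(1/X-1)w+\beta Wu$ depends only on the past. Hence
$$\log\frac{d\tilde{\mathbb P}}{d\mathbb P}=\frac12\sum_{t=1}^N\upsilon_t^2+\sum_{t=1}^N\upsilon_tw_t.$$
By Lemma 6, the sum of squares of $(1/X-1)w$ has mean at most $(2+o(1))\mathcal K$ and variance $O(\mathcal K)$. By (4) and (16), the sum of squares of $Wu$ has mean $O(N/\nu)=o(\mathcal K)$. The martingale term has variance $O(\mathcal K)$.

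Since $\mathcal K\to\infty$, the log-likelihood ratio is at most $(1+o(1))\mathcal K$ with $\tilde{\mathbb P}$-probability tending to one. This implies (17). ∎

**Lemma 8.** *The constant $\beta$ can be chosen so that the following holds. For each $k\ge1$, there are $E_k,c_k>0$ such that, if $n^{-1/2}\le E\le E_k$, then with $\tilde{\mathbb P}$-probability tending to one,*
$$|h_k|_M\ge c_kE^{k+1}-Cn^{-1/2}\log^4n.$$

*Proof.* We evaluate the terms of (9) in four steps.

*1) Bounds on $R$ and $\mu$.* Apply Lemma 1 with $s=n^{-1/2}\log^2n$ and Lemma 5 with $\lambda=n^{-5/4}$. Both exceptional events have $\mathbb P$-probability at most $e^{-3\mathcal K/2}$. By (17), with $\tilde{\mathbb P}$-probability tending to one,
$$\mu\le Cn^{-1/2}\log^4n,\qquad\lambda_{\min}(R)\ge n^{-5/4}.$$

For a unit vector $v$, the deterministic part of $\varphi_t^\top v$ in (16) has bounded $\|\cdot\|_N$-norm, by (4). The random part is $Yw$, with $\|Y\|\le C$ and $\max|Y|\le C\sqrt n$. By (5) and a $\frac12$-net, $\|R\|\le C$ with probability tending to one. This constant does not depend on $E$.

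*2) The ARX estimate.* The data satisfy $\tilde Ay-\tilde Bu=w$, where $\tilde A=XA_o$ and $\tilde B=X(B_o+\beta W)$. Let $\tilde\eta$ contain their coefficients of $z,\dots,z^n$. By the degree bound on $X$, the later coefficients have $\ell_1$-norm $O(\sqrt ne^{-c\nu})$. The vector $N^{-1}\sum_{t>n}\varphi_tw_t$ has second moment $O(n/N)=o(n^{-3})$. Therefore
$$\|\hat\eta-\tilde\eta\|=n^{5/4}o_p(n^{-3/2})=o_p(\sqrt E).$$

Put $a=A_o(1)\ne0$, $b=B_o(1)+\beta$ and $v=(a,b)^\top$. Let $\mathbf x\in\mathbb R^n$ contain the coefficients of $X-1$. We have
$$\tilde A-A_o=(X-1)A_o,\qquad\tilde B-B_o=(X-1)(B_o+\beta W)+\beta W.$$
By (15),
$$\Delta=v\otimes\mathbf x+o_p(\sqrt E). \tag{18}$$

*3) The quadratic terms.* In the rest of this proof, all model polynomials are evaluated at $z=1$. Define
$$\mathsf t(\theta)=\begin{bmatrix}C_\theta&0\\-L_\theta&F_\theta\end{bmatrix},\qquad\mathsf t_o=\mathsf t(\theta_o),\qquad\mathsf t_i=\partial\mathsf t/\partial\theta_i.$$
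By (15) and (18), up to errors $o_p(\sqrt E)$, the vector $T_o\Delta$ and the $i$th columns of $U$ and $V$ are
$$\mathsf t_ov\otimes\mathbf x,\qquad\mathsf t_iv\otimes\mathbf x,\qquad\mathsf t_o^{-1}\mathsf t_iv\otimes\mathbf x.$$

For fixed $v'=(a',b')^\top$,
$$\varphi_t^\top(v'\otimes\mathbf x)=(X-1)(b'u_t-a'y_t).$$
By (16), the random part has mean square $O(\|1-1/X\|^2)=o(E)$. The deterministic part is $(X-1)(b'-a'\tilde G)\tilde Sr$. On $\mathcal B$, $\tilde G\to b/a$, and $|\tilde S|^2\Phi_r$ tends to a constant $\phi>0$. The error in (4) is $O(nEf_N)=o(E)$. Hence
$$(v'\otimes\mathbf x)^\top R(v'\otimes\mathbf x)=E\phi\,(b'-a'b/a)^2+o_p(E).$$

Polarization and $\|R\|\le C$ now give
$$U^\top T_o\Delta=E(\mathbf u+o_p(1)),\qquad V^\top RV=E(\phi\,\mathbf g\mathbf g^\top+o_p(1)),$$
where $\mathbf u_i=(\mathsf t_iv)^\top\mathsf t_ov$ and $\mathbf g_i=(-b/a,\,1)\,\mathsf t_o^{-1}\mathsf t_iv$. Since $\kappa=O(\sqrt E)$, Lemma 3 applies for small $E$. It yields
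$$h_k=-E^{k+1}\big(\mathbf d_k+O(\sqrt E)+o_p(1)\big)+O(\mu), \tag{19}$$
$$\mathbf d_k=\phi^k\,(\mathbf g^\top M^{-1}\mathbf g)^{k-1}\,(\mathbf g^\top M_0^{-1}\mathbf u)\,M^{-1}\mathbf g.$$

*4) The leading term does not vanish.* Using $F_oB_o=L_oA_o$, we find
$$\mathsf t_ov=(C_oa,\;F_o\beta)^\top,\qquad(-b/a,\,1)\,\mathsf t_o^{-1}=\big(-\beta/(aC_o),\;1/F_o\big).$$
In the blocks $(f,l,c,d)$, let $g_1=(b\mathbf 1,-a\mathbf 1,0,0)$ and $g_2=(0,0,\mathbf 1,0)$. Then
$$\mathbf u=F_o\beta g_1+C_oa^2g_2,\qquad\mathbf g=g_1/F_o-\beta g_2/C_o.$$
Since $M_0$ is block diagonal,
$$\mathbf g^\top M_0^{-1}\mathbf u=\beta\big(g_1^\top M_0^{-1}g_1-a^2g_2^\top M_0^{-1}g_2\big).$$
The expression in parentheses is a quadratic polynomial in $\beta$. Its leading coefficient is positive because $m_f\ge1$. We can thus choose an arbitrarily small $\beta$ for which $\mathbf d_k\ne0$ for all $k$. The claim follows from (19). ∎

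*Proof of Theorem 1.* By (14), it remains to bound the exponent from above. Passing to subsequences, we may assume that $\epsilon/\tau$ converges in $[0,\infty]$.

Suppose that the limit is below one. For small $\gamma$, the event in (12) has a larger exponent than $\{|h_*|_M>(1+\gamma)\epsilon\}$. By (13) and Lemma 2,
$$\mathbb P(|h_k|_M>\epsilon)\ge\exp\{-(1+\gamma)^2(1+o(1))N\epsilon^2/2\}.$$
Letting $\gamma\downarrow0$ proves (2).

Otherwise, choose
$$E^{k+1}=\frac2{c_k}\max\{\epsilon,\;n^{-1/2}\log^5n\}.$$
If $\epsilon_k$ is small enough, then $n^{-1/2}\le E\le E_k$. Lemma 8 gives $\tilde{\mathbb P}(|h_k|_M>\epsilon)\to1$. By (17), the exponent is at most $(1+o(1))\mathcal K$, and $\mathcal K\sim N\tau^2/2$. ∎

*Proof of Theorem 3.* Take a constant $E\le\min\{1,E_1,\dots,E_k\}$. Lemma 6 and $\|W\|^2=1/\nu$ give the distance between the systems. Lemma 8 gives the claim for WNSF.

By Theorem 2, a fixed error of PEM has $\mathbb P$-probability at most $e^{-cN}$. Since $\mathcal K=o(N)$, (17) shows that its $\tilde{\mathbb P}$-probability tends to zero. ∎

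## Appendix E: PEM and Order Selection

*Proof of Theorem 2.* Let $\epsilon\to0$ and $\sqrt N\epsilon\to\infty$. For each $\theta\in\Theta$, $NJ(\theta)$ and its second derivatives are quadratic in $e$, with $\|\mathcal A\|\le C$ and variance $O(N)$. The means of $J$ and $\nabla^2J$ converge uniformly to a function $\bar J$ and its Hessian. On $\{\sum e_t^2\le CN\}$, both $J$ and $\nabla^2J$ are uniformly Lipschitz.

By (7) and a finite net, a uniform deviation of any fixed size has probability exponentially small in $N$. Letting that size decrease slowly, we conclude that $J\to\bar J$ and $\nabla^2J\to\nabla^2\bar J$ uniformly, outside an $\epsilon$-negligible event. By Lemma 2, we may also assume $|h_*|_M\le\sqrt\epsilon$.

The spectrum of $(y,u)$ is positive definite, so $\bar J$ is minimal only if $(A_\theta,B_\theta)=(A_o,B_o)$. This implies $Q_o(\theta-\theta_o)=0$ for all $n$, and hence $\theta=\theta_o$. Moreover, $\nabla^2\bar J(\theta_o)=2M$ and $\nabla J(\theta_o)=-2\zeta$. For $h\to0$, Taylor's formula gives
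$$J(\theta_o+h)-J(\theta_o)=|h-h_*|_M^2-|h_*|_M^2+o(\|h\|^2). \tag{20}$$

Suppose that one candidate has error $h_*+o(\epsilon+\|h_*\|)$. Every point of $\Theta$ with no larger cost tends to $\theta_o$. By (20), its error is also $h_*+o(\epsilon+\|h_*\|)$. Lemma 2 then gives the exponent $N\epsilon^2/2$.

For PEM, take the candidate $\theta_o+h_*$. For $\hat\theta^{\rm sel}$, take the largest order $n'$ in the grid with $n'\le1/\epsilon$. Either $n'=n$ or $n'\ge1/(2\epsilon)$. In both cases, $n'$ satisfies Assumption 4 and $d(n')=o(\epsilon)$. At this order, $\epsilon/\tau\to0$, so (13) holds outside an $\epsilon$-negligible event. This provides the required candidate.

Finally, suppose that $\mathcal E/N\to0$ along a subsequence at some fixed level. Choosing $\epsilon\to0$ slowly enough contradicts the result just proved, since $\mathcal E$ is nondecreasing in the level. ∎

## Appendix F: The Regularized First Step

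*Proof of Proposition 1.* Let $\tilde{\mathbb P}$ now be the law under which $e=X_1w$, where
$$X_1=\frac{1-z}{1-(1-\alpha_0/n)z}$$
and $\alpha_0$ is a constant. We have $\|X_1\|_1=2$ and $\|X_1-1\|^2\le\alpha_0/n$. The proof of Lemma 7 gives (17) with $\mathcal K=\alpha_0N/n$. As in the first step of Lemma 8, with probability tending to one, $\rho+\|\xi\|=o(1)$ and $\|R\|\le C$, where $C$ does not depend on $\alpha_0$.

Let $W_1=(z+\dots+z^{\lfloor n/2\rfloor})/\sqrt{\lfloor n/2\rfloor}$. Let $v$ contain the coefficients of $z,\dots,z^n$ in $W_1A_o$ and $W_1B_o$. Then $\|v\|\ge c$, and $\varphi_t^\top v=-W_1X_1w_t$ up to an error that is exponentially small in mean square. Since $\|W_1X_1\|^2\le C/\alpha_0$, Markov's inequality gives $\tilde{\mathbb P}(\lambda_{\min}(R)\le\lambda_0)\ge1/2$ when $\alpha_0$ is a large multiple of $1/\lambda_0$.

On this event, the regularized estimate has error
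$$\Delta=(R+\lambda_0I)^{-1}(\xi-\lambda_0\eta_o).$$
By Baxter's bound, $v_1=\bar R^{-1}\eta_o$ is bounded in $\ell_1$, so $\eta_o=Rv_1+O(\rho)$. Thus $\|\Delta\|\le C\lambda_0$ and $R\Delta=-\lambda_0\eta_o+O(\lambda_0^2)$ for large $N$. Lemma 3 gives
$$h_k=-\lambda_0M_n^{-1}\Psi^\top\eta_o+O(\lambda_0^2).$$

The matrix $\Psi$ maps $(0,l_o,0,0)$ to the coefficients of $(0,B_o)$. The inner product of $\Psi^\top\eta_o$ with $(0,l_o,0,0)$ therefore tends to $\|B_o\|^2>0$. Hence $|h_k|_M>c\lambda_0$ for small $\lambda_0$, and (17) completes the proof. ∎
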